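\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bG}{{\bf G}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\barPhi}{\bar{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title[Singularity-agnostic tail expansions]{Singularity-agnostic second-order tail expansions for incomplete U-statistics testing polynomial constraints in Gaussian covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

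\begin{document}

\begin{abstract}
A polynomial constraint of degree $m$ on a Gaussian covariance matrix can be tested with an incomplete U-statistic. When the computational budget $N$ is of the order of the sample size $n$, Leung and Sturma proved that its null distribution is within $C(m)(\log n)^{3m}/\sqrt n$ of the normal law, however close the hypothesis is to being singular.

We replace this bound by a Cram\'er-type expansion with a second-order relative error. It holds for every budget $N\le n^2$, for both the standardized and a Studentized statistic, with constants that depend only on $m$. For $N\asymp n$ it shows that the two-sided test has size error at most $C(m)/n$. For tetrads and all other minors, the Berry-Esseen bound itself becomes $C(m)/n$, and this rate is attained. The expansion is valid for thresholds up to a constant multiple of $\min\{N^{1/(4m-2)},(n^2/N)^{1/6}\}$, and for the standardized statistic this is the exact order of the zone in which the tail is uniformly normal. The proof combines a cumulant bound with an Ornstein-Uhlenbeck symmetrization that takes the place of Cram\'er's condition.
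\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\bX_1,\dots,\bX_n$ be independent $\mathcal N_p(0,\Theta)$ vectors, where $\Theta=(\theta_{uv})$ is positive definite. Given a real polynomial $f$ of degree $m\ge2$ in the entries of $\Theta$, we wish to test
\begin{equation}\label{H}
H: f(\Theta)=0.
\end{equation}
The main examples are minors of $\Theta$. They include the tetrads of factor analysis, such as $\theta_{14}\theta_{23}-\theta_{13}\theta_{24}$, and the conditional independence and trek separation constraints of graphical models \citep{STD}. The hypothesis is called \emph{singular} if $\nabla f(\Theta)=0$. The Wald statistic has non-standard limits at such points \citep{DX}, and approaches its usual limit slowly near them.

\citet{SDL} proposed to use instead an incomplete U-statistic $U'_{n,N}$, which averages about $N$ randomly selected values of an unbiased kernel. For $N\asymp n$, a standardized version $T$ of it is asymptotically normal whether or not the kernel is degenerate \citep{Janson84}. The main theorem of \citet[Theorem 3.1]{LS} quantifies this. For $n\le N\le mn$ and $n>2m+1$ it gives
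\begin{equation}\label{LSbound}
\sup_{z\in\bR}|P(T\le z)-\Phi(z)|\le \frac{C(m)(\log(2n^m+1))^{3m}}{\sqrt n}\quad\text{under }H.
\end{equation}
They call this bound \emph{singularity-agnostic}, since it involves neither $f$ nor $\Theta$.

Related bounds for general kernels are due to \citet{CK} and, without logarithmic factors, to \citet{Leung}, who treats several regimes determined by the budget and the rank of the kernel. \citet{NZL} improve the dependence on $m$ in one of these regimes, and \citet{MA} treat deterministic designs. These results control the absolute error, at a rate no better than $n^{-1/2}$.

Two finer results are closer to ours. \citet{SXZ} derive Edgeworth expansions for Studentized incomplete U-statistics with budgets $n^a$, $a>1$. They treat non-degenerate and degenerate kernels separately, so near-singular hypotheses are not covered. Their remainder in the non-degenerate case is $O(n^{-a/2}\sqrt{\log n})$. \citet[Theorem 3.9]{ZLZ} obtain the relative tail error $O((1+z^3)/\sqrt n)$ on $0<z\le cn^{1/6}$ for a self-normalized incomplete U-statistic of degree two, assuming only four moments. Their design is a deterministic graph of bounded degree, which excludes Bernoulli sampling with $N\asymp n$, and their approximation is of first order. A skewness-corrected tail approximation for sums of bounded local statistics was given by \citet{FLS}.

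To our knowledge, two questions about testing \eqref{H} are therefore open. Is the test more accurate than $n^{-1/2}$, uniformly near singularities? How far into the tail can its normal $p$-values be trusted?

\subsection{New contributions}
Both answers are expressed through
\begin{equation}\label{epszeta}
\eps\equiv\frac1{\sqrt N}+\frac{\sqrt N}{n}\qquad\text{and}\qquad
\zeta\equiv\min\Big\{N^{1/(4m-2)},\ (n^2/N)^{1/6}\Big\}.
\end{equation}
With constants that depend only on $m$, we
\begin{enumerate}
\item expand the null tails of $T$ and of a Studentized version $\hat T$ on $0\le z\le c\zeta$, with relative error $O(\eps^2(1+z)^6)$ (Theorem~\ref{thm:main});
\item deduce that the two-sided tests have size error $O(\eps^2)$, and that for every minor the right side of \eqref{LSbound} can be replaced by $C(m)/n$ (Corollary~\ref{cor:main}); and
\item show that for $T$ neither the zone $\zeta$ nor the rate $1/n$ can be improved (Theorem~\ref{thm:sharp}).
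\end{enumerate}

We use the method of cumulants \citep{SS}, which has been applied to dependency graphs by \citet{DE} and to Wiener chaos by \citet{ST}. Our cumulant bound rests on a count of connected configurations that records how often each observation is used. This count is fed into the classical induction for polymer partition functions \citep{GK,Dobrushin}.

An expansion also requires the characteristic function to be small at high frequencies. Gaussian chaoses close to the normal law are known to have smoothness properties \citep{HMP} and Edgeworth expansions \citep{MPS,Mansanarez}. We need an exponentially small bound, uniform over kernels, and obtain it from the following observation. The difference between our statistic and an Ornstein-Uhlenbeck perturbation of it is a statistic of the same kind, in twice the dimension. A cumulant bound that depends on neither the kernel nor the dimension applies to this difference at every perturbation size, and so it controls every frequency.

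\subsection{Outline and notation}
Section~\ref{sec:why} defines the statistics and explains the origin of $\eps$ and $\zeta$. Section~\ref{sec:main} contains the main theorem and the core of its proof. Section~\ref{sec:cum} proves the cumulant bound, and Section~\ref{sec:disc} discusses what remains open. Supporting proofs are in the appendices.

Throughout, we assume
\begin{equation}\label{standing}
m\ge2,\qquad n>2m,\qquad 1\le N\le\min\Big\{\binom nm,\ n^2\Big\},
\end{equation}
and all probabilities involving the data are taken under $H$. We write $[n]=\{1,\dots,n\}$, and $I_{n,r}$ for the family of its $r$-element subsets. For $A\subset[n]$ we put $\bX_A=(\bX_i)_{i\in A}$. The $L_q$-norm is $\|\cdot\|_q$ and the $k$-th cumulant is $\kappa_k(\cdot)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\barPhi=1-\Phi$. Positive constants $C,c,C_1,\dots$, and those implicit in $O(\cdot)$, depend only on $m$, and also on $L$ in statements about $L$-admissible sums (Definition~\ref{def:adm}). The values of $C$ and $c$ may change between occurrences.

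\section{Why go beyond a Berry-Esseen bound for $H$?}\label{sec:why}

\subsection{The incomplete U-statistic and its Studentizer}
Let $\mathsf F$ be the unique symmetric function of $m$ symmetric matrices that is affine in each argument and equals $f$ when all its arguments coincide. The kernel of \citet{SDL} and \citet{LS} is
\[
h(\bx_1,\dots,\bx_m)=\mathsf F(\bx_1\bx_1^T,\dots,\bx_m\bx_m^T).
\]
It is a non-constant symmetric polynomial of degree at most two in each argument, with mean $f(\Theta)=0$. Put $g(\bx)=\bE[h(\bx,\bX_2,\dots,\bX_m)]$, $\sigma_g^2=\bE[g^2]$, $\sigma_h^2=\bE[h^2]>0$ and
\[
\sigma^2=m^2\sigma_g^2+\frac nN\sigma_h^2 .
\]
Let $Z=(Z_A)_{A\in I_{n,m}}$ be independent Bernoulli variables with mean $p_{n,N}=N/\binom nm$, independent of the data, and let $\hat N=\sum_AZ_A$. Then
\[
U'_{n,N}=\frac1{\hat N}\sum_{A\in I_{n,m}}Z_Ah(\bX_A),\qquad T=\frac{\sqrt n\,U'_{n,N}}{\sigma},
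\]
with $U'_{n,N}=0$ if $\hat N=0$.

Let $\hat\sigma_h^2$ be the average of $h(\bX_A)^2$ over all $A\in I_{n,m}$. Let $\hat\sigma_g^2$ be the average of $h(\bX_A)h(\bX_B)$ over all $A,B\in I_{n,m}$ with $|A\cap B|=1$. Both are unbiased under $H$. We set
\[
\hat\sigma^2=m^2\hat\sigma_g^2+\frac nN\hat\sigma_h^2,\qquad \hat T=\frac{\sqrt n\,U'_{n,N}}{\hat\sigma},
\]
with $\hat T=0$ if $\hat\sigma^2\le0$. Finally, define
\begin{equation}\label{Wdef}
W=\frac{\sqrt n}{N\sigma}\sum_{A\in I_{n,m}}Z_Ah(\bX_A),\qquad \gamma=\bE[W^3],\qquad \beta=\frac{\bE[W\hat\sigma^2]}{2\sigma^2}.
\end{equation}
Thus $T=WN/\hat N$ when $\hat N>0$.

\subsection{Two obstructions to a normal tail}
With a small budget, a single large kernel value can dominate the sum. With a large budget, the linear and quadratic parts of a near-singular kernel interact and produce skewness. The next lemma, proved in Appendix~\ref{app:why}, measures both effects.

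\begin{lemma}[Heavy tails and skewness]\label{lem:obstr}
Let $p=1$ and $\Theta=1$.
\begin{enumerate}
\item If $f(\theta)=(\theta-1)^m$, then $P(T>z)\ge c\exp\{-C(z\sqrt N)^{1/m}\}$ for all $z\ge1$.
\item If $n\ge3m$, $b=\min(1,\sqrt{n/N})$ and $f(\theta)=mb(\theta-1)+\sum_{r=2}^m\binom mr(\theta-1)^r$, then $\gamma\ge c\eps$.
\end{enumerate}
\end{lemma}

The lower bound in (i) overtakes $\barPhi(z)$ when $z$ is of order $N^{1/(4m-2)}$. A skewness of order $\eps$ should become visible in the tail when $z$ is of order $\eps^{-1/3}$. Up to a constant, $\zeta$ is the smaller of these two thresholds. We will often use the elementary relations
\begin{equation}\label{rel}
1\le\zeta\le\min(n,N)^{1/6},\qquad \max\big(\zeta^{1-2m},\,2/\sqrt n\big)\le\eps\le2\zeta^{-3}.
\end{equation}
They imply that, for each $a>0$,
\begin{equation}\label{absorb}
e^{-a\zeta^2}\le C(m,a)\,\eps^2\phi(z)\quad\text{whenever }|z|\le\sqrt a\,\zeta .
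\end{equation}

\subsection{Minors have no skewness}
For minors, the second obstruction is absent at every point of the null hypothesis.

\begin{lemma}[Reflection symmetry]\label{lem:minor}
Let $f(\Theta)=\det\Theta_{IJ}$, where $I,J\subset[p]$ have $m$ elements each and may overlap. Under $H$, the pairs $(W,\hat\sigma^2)$ and $(-W,\hat\sigma^2)$ have the same law. In particular, $\gamma=\beta=0$.
\end{lemma}

\begin{proof}
Expanding both determinants and using the uniqueness of $\mathsf F$ shows that
\[
h(\bx_1,\dots,\bx_m)=\frac1{m!}\det(\bx_{1,I},\dots,\bx_{m,I})\det(\bx_{1,J},\dots,\bx_{m,J}),
\]
where $\bx_{i,I}$ is the subvector of $\bx_i$ indexed by $I$. Under $H$ there is $a\ne0$ with $a^T\Theta_{IJ}=0$. The matrix $M=\mathrm{Id}-2\Theta_{II}aa^T/(a^T\Theta_{II}a)$ satisfies $M\Theta_{II}M^T=\Theta_{II}$, $M\Theta_{IJ}=\Theta_{IJ}$ and $\det M=-1$. Hence $(M\bX_{i,I},\bX_{i,J})$ has the same Gaussian law as $(\bX_{i,I},\bX_{i,J})$. Making this substitution for all $i$ changes the sign of every kernel value.
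\end{proof}

\section{A singularity-agnostic tail expansion for $U'_{n,N}$}\label{sec:main}

Our main result shows that nothing else obstructs a normal tail, and that $\gamma$ and $\beta$ account for the whole first-order error.

\begin{theorem}[Singularity-agnostic second-order tail expansion]\label{thm:main}
Assume \eqref{standing}. There are constants $C,c>0$ depending only on $m$ such that the following holds for every $p$, every $f$ of degree $m$ and every positive definite $\Theta$ with $f(\Theta)=0$. We have $|\gamma|+|\beta|\le C\eps$, and for $0\le z\le c\zeta$:
\begin{enumerate}
\item (Standardized case)
\[
\Big|P(T>z)-\barPhi(z)-\frac\gamma6(z^2-1)\phi(z)\Big|\le C\eps^2(1+z)^5\phi(z).
\]
\item (Studentized case)
\[
\Big|P(\hat T>z)-\barPhi(z)-\Big\{\frac\gamma6(z^2-1)-\beta z^2\Big\}\phi(z)\Big|\le C\eps^2(1+z)^5\phi(z).
\]
\end{enumerate}
The same bounds hold for $P(T<-z)$ and $P(\hat T<-z)$, with $(\gamma,\beta)$ replaced by $(-\gamma,-\beta)$.
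\end{theorem}

\begin{corollary}[Accuracy of the normal calibration]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $T^*$ be either $T$ or $\hat T$.
\begin{enumerate}
\item For $0\le z\le c\zeta$,
\[
\Big|\frac{P(T^*>z)}{\barPhi(z)}-1\Big|\le C\eps(1+z)^3,\qquad
\Big|\frac{P(|T^*|>z)}{2\barPhi(z)}-1\Big|\le C\eps^2(1+z)^6 .
\]
\item Over all thresholds,
\[
\sup_{z\in\bR}|P(T^*\le z)-\Phi(z)|\le C\eps,\qquad \sup_{z\ge0}|P(|T^*|>z)-2\barPhi(z)|\le C\eps^2 .
\]
\item If $f$ is a minor, then $\sup_{z\in\bR}|P(T^*\le z)-\Phi(z)|\le C\eps^2$.
\end{enumerate}
For $n\le N\le mn$, one has $\eps^2\le4m/n$ in all these bounds.
\end{corollary}

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume \eqref{standing}.
\begin{enumerate}
\item In the example of Lemma~\ref{lem:obstr}(i), $P(T>z)/\barPhi(z)\ge ce^{z^2/4}$ for $z\ge CN^{1/(4m-2)}$. In that of Lemma~\ref{lem:obstr}(ii), $P(T>z)/\barPhi(z)\ge1+c\eps z^3$ for $2\le z\le c\zeta$.
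\item Fix $m$, and let $n$ and $N$ vary so that $\zeta\to\infty$. Then
\[
\sup_{p,f,\Theta:\,f(\Theta)=0}\ \sup_{0\le z\le z_n}\Big|\frac{P(T>z)}{\barPhi(z)}-1\Big|
\]
tends to zero if $z_n/\zeta\to0$, and does not tend to zero if $z_n/\zeta\to\infty$.
\item Let $f(\Theta)=\det\Theta_{IJ}$ with $I\cap J=\emptyset$, and let $\Theta$ be the identity. If $n\le N\le mn$ and $n\ge C$, then $\sup_{z\ge0}|P(|T|>z)-2\barPhi(z)|\ge c/n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}. We add three comments.

\begin{enumerate}
\item[(a)] Corollary~\ref{cor:main}(ii) contains \eqref{LSbound} without its logarithmic factor. For general $f$, Theorem~\ref{thm:sharp}(i) rules out a Kolmogorov bound of smaller order than $\eps$. So the rate $\eps^2$ for two-sided tests cannot be deduced from any Berry-Esseen bound.
\item[(b)] The error $\eps$ is smallest at $N=n$. The zone $\zeta$ is widest at $N=n^{(2m-1)/(m+1)}$, where it equals $n^{1/(2m+2)}$. The two budgets agree for $m=2$, and they then give the classical zone $n^{1/6}$ of sums of independent variables. For $m\ge3$, the widest zone requires a superlinear budget.
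\item[(c)] Suppose that $M$ constraints of degree $m$ are each tested two-sidedly at nominal level $\alpha/M$. The critical value satisfies $z^2\le2\log(M/\alpha)$. If $\log(M/\alpha)\le c\zeta^2$, Corollary~\ref{cor:main}(i) bounds the familywise error rate by $\alpha\{1+C\eps^2\log^3(eM/\alpha)\}$. For tetrads and $N\asymp n$, this allows $\log M=o(n^{1/3})$.
\end{enumerate}

The proof of Theorem~\ref{thm:main} works with a class of sums that is wide enough to accommodate $\hat N$ and the linear part of $\hat\sigma^2$.

\begin{definition}[Admissible sums]\label{def:adm}
Let $L\ge1$, and let $\bG_1,\dots,\bG_n$ be i.i.d.\ centered Gaussian vectors of any dimension, possibly degenerate and independent of $Z$. A sum
\[
S=\sum_{A\in I_{n,m}}Z_AK(\bG_A)+\sum_{i=1}^n\lambda(\bG_i)
\]
is \emph{$L$-admissible} if $K$ is a symmetric polynomial of degree at most two in each of its $m$ arguments, $\lambda$ is a polynomial of degree at most four, and
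\[
\|K\|_2\le\frac L{\sqrt N},\qquad \|K_1\|_2\le\frac{L\sqrt n}N,\qquad \|\lambda\|_2\le\frac L{\sqrt n},
\]
where $K_1(\bx)=\bE[K(\bx,\bG_2,\dots,\bG_m)]$. Neither $K$ nor $\lambda$ needs to be centered.
\end{definition}

The definition places no lower bound on $K_1$, which is why singular hypotheses need no separate treatment. The next two lemmas are proved in Appendix~\ref{app:main}. The first one derives from the cumulant bound of Section~\ref{sec:cum}.

\begin{lemma}[Consequences of the cumulant bound]\label{lem:conseq}
Let $S$ be $L$-admissible, with variance $v^2$.
\begin{enumerate}
\item We have $v\le C$ and $|\kappa_3(S)|\le C\eps$.
\end{enumerate}
Suppose also that $\bE[\var(S\mid Z)]\ge1/2$ and that $\zeta$ exceeds a large enough constant.
\begin{enumerate}
\setcounter{enumi}{1}
\item For $|x|\le c\zeta$,
\[
\Big|P(S-\bE S>vx)-\barPhi(x)-\frac{\kappa_3(S)}{6v^3}(x^2-1)\phi(x)\Big|\le C\eps^2(1+|x|)^5\phi(x).
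\]
\item Let $Q\ge0$ be, for each value of $Z$, a polynomial of degree at most $d$ in $(\bG_1,\dots,\bG_n)$. Then for all $u>0$,
\[
\bE\big[Q\,\mathbf 1(|S|\le u)\big]\le C2^{d/2}\|Q\|_2\big(u+e^{-c\zeta^2}\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Linearization of the Studentizer]\label{lem:stud}
One can write $\hat\sigma^2/\sigma^2=1+2\Lambda+\Gamma$. Here $\Lambda=\sum_{i=1}^n\ell(\bX_i)$ for a centered polynomial $\ell$ of degree at most four with $\|\ell\|_2\le C\eps/\sqrt n$, and $\Gamma$ is a polynomial of degree at most $4m$ in the data. For even integers $2\le q\le2n^{1/3}$,
\[
\|\Lambda\|_q\le C\eps\sqrt q,\qquad \|\Gamma\|_q\le C\eps^2q .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower tails follow from the upper tails on replacing $f$ by $-f$. Take $\chi=0$ for part (i) and $\chi=1$ for part (ii), and set
\[
S_z=W-z\hat N/N-\chi z\Lambda .
\]
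This sum has $K=(\sqrt n\,h/\sigma-z)/N$ and $\lambda=-\chi z\ell$. Since $\sigma\ge\sigma_h\sqrt{n/N}$, $\sigma\ge\sigma_g$ and $1/\eps\le\sqrt{\min(n,N)}$, it is $L$-admissible for all $|z|\le1/\eps$, with $L$ depending only on $m$.

By Lemma~\ref{lem:conseq}(i), the polynomial $z\mapsto\kappa_3(S_z)$ is bounded by $C\eps$ on $[-1/\eps,1/\eps]$. As its degree is at most three, its derivative is bounded by $C\eps^2$ there. Therefore
\begin{equation}\label{k3}
|\gamma|\le C\eps,\qquad \kappa_3(S_z)=\gamma+O(\eps^2|z|).
\end{equation}
Let $\varrho_r=\bE[h(\bX_A)h(\bX_B)]$ for $|A\cap B|=r$, so that $\varrho_1=\sigma_g^2$ and $|\varrho_r|\le\sigma_h^2$. Then
\[
\bE[W^2]=\frac n{\sigma^2}\bigg\{\frac{\sigma_h^2}N+\sum_{r=1}^{m-1}\frac{\binom mr\binom{n-m}{m-r}}{\binom nm}\varrho_r\bigg\}
=1+O\Big(\frac{\sigma_h^2}{n\sigma^2}\Big)=1+O(\eps^2),
\]
because the coefficient of $\varrho_1$ is $m^2/n+O(n^{-2})$ and the other coefficients are $O(n^{-2})$. Lemma~\ref{lem:stud} now gives $\beta=\bE[W\Lambda]+O(\eps^2)$ and $|\beta|\le C\eps$.

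If $\zeta$ is bounded by a constant, then $z$ is bounded and, by \eqref{rel}, $\eps$ is bounded below. The theorem then holds with a large enough $C$. So we assume from now on that $\zeta$ is large and that $0\le z\le c\zeta$ with $c$ small. In particular, $\eps(1+z)^3\le C$.

Both $W$ and $\Lambda$ are centered given $Z$. Hence $\bE S_z=-z$ and
\[
\bE[\var(S_z\mid Z)]=\bE[(W-\chi z\Lambda)^2]=1-2\chi\beta z+O(\eps^2(1+z)^2)\ge1/2 .
\]
The variance $v^2$ of $S_z$ exceeds this quantity by $z^2(1-p_{n,N})/N\le\eps^2z^2$, so it has the same expansion. For $|u|\le1/(1+z)$, the event $\{S_z>u\}$ equals $\{S_z-\bE S_z>vx\}$ with
\[
x=\frac{z+u}v=z+\chi\beta z^2+O\big(\eps^2(1+z)^3+|u|\big).
\]
In particular $|x-z|\le C\{\eps(1+z)^2+|u|\}\le C/(1+z)$, so $\phi\le C\phi(z)$ between $x$ and $z$. Taylor's formula yields
\begin{align*}
\barPhi(x)&=\barPhi(z)-(x-z)\phi(z)+O\big((1+z)(x-z)^2\phi(z)\big),\\
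(x^2-1)\phi(x)&=(z^2-1)\phi(z)+O\big((1+z)^3|x-z|\phi(z)\big).
\end{align*}
Also $\kappa_3(S_z)/v^3=\gamma+O(\eps^2(1+z))$ by \eqref{k3}. Inserting these relations into Lemma~\ref{lem:conseq}(ii), we find for $|u|\le1/(1+z)$ that
\begin{equation}\label{core}
P(S_z>u)=\barPhi(z)+\Big\{\frac\gamma6(z^2-1)-\chi\beta z^2+O\big(\eps^2(1+z)^5+|u|\big)\Big\}\phi(z).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
For $\chi=0$ and $z\ge0$, the events $\{T>z\}$ and $\{S_z>0\}$ coincide; both fail when $\hat N=0$. So (i) is \eqref{core} with $u=0$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Let $\chi=1$. By \eqref{core}, it suffices to show that the symmetric difference $\mathcal D$ of $\{\hat T>z\}$ and $\{S_z>0\}$ has probability $O(\eps^2(1+z)^5\phi(z))$. Define
\[
V=\big\{\Lambda^4+(\hat N/N-1)^4+\Gamma^2\big\}^{1/2}.
\]
If $V\le1/100$, then $\hat N>0$, $\hat\sigma^2>0$ and
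\[
\frac{\hat N\hat\sigma}{N\sigma}=\frac{\hat N}N+\Lambda+O(V).
\]
In that case $\hat T>z$ means $W>z\hat N\hat\sigma/(N\sigma)$, so $\mathcal D$ can occur only if $|S_z|\le C_0zV$.

Put $j_0=\lceil1+z^2/2\rceil$ and $j_1=\lfloor\zeta^2/8\rfloor>j_0$. Bernstein's inequality gives $\|\hat N/N-1\|_q\le C\sqrt{q/N}$ for $1\le q\le N$. Together with Lemma~\ref{lem:stud} and \eqref{rel}, this shows that
\[
\|V\|_{4j}\le C_1\eps^2j\qquad(1\le j\le j_1).
\]
Given $Z$, the variable $V^{2j}$ is a polynomial of degree at most $8mj$ in the data. Set $y_j=2^{2m+1}C_1\eps^2j$. Markov's inequality and Lemma~\ref{lem:conseq}(iii) with $Q=V^{2j}$ give
\[
P(V>y_j)\le e^{-j},\qquad P(V>y_j,\ |S_z|\le u)\le Ce^{-j}\big(u+e^{-c\zeta^2}\big).
\]
Let $u_j=C_0(1+z)y_j$. For large $\zeta$ we have $y_{j_1}\le1/100$ and $2u_{j_0}\le1/(1+z)$. Splitting according to the size of $V$,
\[
P(\mathcal D)\le P(|S_z|\le u_{j_0})+\sum_{j=j_0}^{j_1-1}P(V>y_j,\ |S_z|\le u_{j+1})+P(V>y_{j_1}).
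\]
The first term is $O(\eps^2(1+z)^5\phi(z))$, by \eqref{core} at $u=\pm2u_{j_0}$. The remaining terms add up to at most
\[
C\eps^2(1+z)j_0e^{-j_0}+Ce^{-c\zeta^2}\le C\eps^2(1+z)^3\phi(z),
\]
where we used \eqref{absorb} and reduced the constant in the range of $z$ if necessary.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
Part (i) follows from $\phi(z)\le C(1+z)\barPhi(z)$ and $\eps(1+z)^3\le C$, since the correction terms of the two tails cancel. For $|z|\le c\zeta$, parts (ii) and (iii) follow from the theorem and Lemma~\ref{lem:minor}. Here strict inequalities can be replaced by weak ones, because the approximating functions are continuous. For $|z|>c\zeta$, monotonicity and part (i) bound all the tail probabilities involved by $C\barPhi(c\zeta)$. This is $O(\eps^2)$ by \eqref{absorb}. \qed

\section{Cumulant bounds for admissible sums}\label{sec:cum}

For $k\ge2$, put
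\[
\delta_k=\frac{k^{m-1}}{\sqrt N}+\frac{k\sqrt N}n .
\]
This is increasing in $k$, and $2k/\sqrt n\le k\eps\le\delta_k\le k^{m-1}\eps$.

\begin{theorem}[Cumulant bound]\label{thm:cum}
If $S$ is $L$-admissible, then $|\kappa_k(S)|\le C^kk!\,\delta_k^{k-2}$ for $2\le k\le2\sqrt n$.
\end{theorem}

We call the elements of $I_{n,m}$ \emph{edges}. Write $S=\sum_AY_A$, where $A$ runs over edges and singletons, $Y_A=Z_AK(\bG_A)$ for an edge, and $Y_{\{i\}}=\lambda(\bG_i)$. A tuple $(A_1,\dots,A_k)$ of such sets is \emph{connected} if the graph on $[k]$ that joins $l$ and $l'$ whenever $A_l\cap A_{l'}\ne\emptyset$ is connected. Let
\[
\mathfrak m_k=\sum_{(A_1,\dots,A_k)\text{ connected}}\big|\bE[Y_{A_1}\cdots Y_{A_k}]\big| .
\]

\begin{lemma}[Connected moments]\label{lem:conn}
We have $\mathfrak m_1\le2L\sqrt n$, and $\mathfrak m_k\le C^kk!\,\delta_k^{k-2}$ for $2\le k\le2\sqrt n$.
\end{lemma}

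We deduce the theorem from the lemma before proving the latter.

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Fix $k$. For $1\le v\le n$ and complex $t$, define the polynomial
\[
a_v(t)=\sum_{l=1}^k\frac{t^l}{l!}\sum_{\substack{(A_1,\dots,A_l)\text{ connected}\\A_1\cup\dots\cup A_l=[v]}}\bE[Y_{A_1}\cdots Y_{A_l}].
\]
For $0\le\nu\le n$, let $M_\nu(t)$ be the sum of $\prod_{B\in\mathcal B}a_{|B|}(t)$ over all families $\mathcal B$ of pairwise disjoint non-empty subsets of $[\nu]$. The empty family contributes $1$.

Expand $\bE[S^l]$ and split each tuple into its connected components. Different components involve disjoint sets of the variables $\bG_i$ and $Z_A$, so they are independent. Components of lengths $l_1,l_2,\dots$ can be interleaved in $l!/(l_1!\,l_2!\cdots)$ ways. By exchangeability, the coefficient of $t^l$ in $M_n$ is therefore $\bE[S^l]/l!$ for all $l\le k$. Hence $\kappa_k(S)/k!$ is the coefficient of $t^k$ in $\log M_n$. Distinguishing the member of $\mathcal B$ that contains $\nu$, if there is one, gives
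\begin{equation}\label{rec}
M_\nu=M_{\nu-1}+\sum_{v=1}^\nu\binom{\nu-1}{v-1}a_vM_{\nu-v}.
\end{equation}

Let $R=c_0/\delta_k\le c_0\sqrt n$, where $c_0$ is a small constant, and let $|t|\le R$. A tuple of length $l$ covers at most $ml$ points. So Lemma~\ref{lem:conn} gives
\[
\frac1n\sum_v\binom nv4^v|a_v(t)|\le\rho\equiv\frac1n\sum_{l=1}^k\frac{4^{ml}\mathfrak m_lR^l}{l!}\le\frac{C(\sqrt nR+R^2)}n\le\frac{CR}{\sqrt n}\le\frac12 .
\]
We claim that $M_\nu\ne0$ and $|M_\nu/M_{\nu-1}-1|\le\rho$ for $1\le\nu\le n$. If this holds for all smaller indices, then
\[
\Big|\frac{M_{\nu-v}}{M_{\nu-1}}\Big|\le2^{v-1},\qquad
\Big|\frac{M_{\nu-v}}{M_{\nu-1}}-1\Big|\le(1-\rho)^{1-v}-1\le(v-1)2^v\rho .
\]
Since $\binom{\nu-1}{v-1}\le\frac vn\binom nv$, the first inequality and \eqref{rec} prove the claim for $\nu$. The second inequality and $v(v-1)\le2^v$ give
\[
\Big|\frac{M_\nu}{M_{\nu-1}}-1-\sum_v\binom{\nu-1}{v-1}a_v\Big|\le\rho^2 .
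\]
Now use $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$, and sum over $\nu$. This yields an analytic logarithm of $M_n$ on $|t|\le R$ that satisfies
\[
\Big|\log M_n-\sum_v\binom nva_v\Big|\le2n\rho^2\le CR^2 .
\]
Moreover, $|\sum_v\binom nva_v(t)-t\,\bE S|\le\sum_{l=2}^k\mathfrak m_lR^l/l!\le CR^2$. Cauchy's estimate for $\log M_n(t)-t\,\bE S$ now gives $|\kappa_k(S)|\le Ck!\,R^{2-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
First, $\mathfrak m_1\le N\|K_1\|_2+n\|\lambda\|_2\le2L\sqrt n$. Let $k\ge2$. Fixed powers of $k$ will be absorbed into $C^k$. A connected tuple without edges repeats a single singleton. By hypercontractivity \eqref{hyper}, such tuples contribute at most $n(Lk^2/\sqrt n)^k\le C^kk!(k/\sqrt n)^{k-2}$, which is small enough.

\emph{Step 1: from tuples to lists.} Consider a connected tuple with $j\ge1$ distinct edges, $b$ further occurrences of these edges, and $u$ singletons, so that $j+b+u=k$. The distinct edges form a connected family, and their union contains all the singletons. A breadth-first search orders them as $B_1,\dots,B_j$ so that each $B_l$ with $l\ge2$ meets $B_{a(l)}$, where $a(l)<l$ and $a$ is non-decreasing. Fix one such order for each family. There are at most $4^k$ possible maps $a$.

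Rearrange the tuple into a \emph{list}: first $B_1,\dots,B_j$, then the $b$ repeats, then the $u$ singletons, keeping the original order within each of the last two groups. A list arises from at most $k!/(b!\,u!)\le e^{2k}k!\,k^{-b-u}$ tuples.

Let $d_i$ be the number of edges in the list that contain $i$, counted with multiplicity, plus twice the number of occurrences of $\{i\}$. The Bernoulli variables contribute the factor $p_{n,N}^j$ to the expectation. By Lemma~\ref{lem:holder} and $d^d\le e^dd!$, all the tuples belonging to one list contribute at most $C^kk!$ times the \emph{weight}
\begin{equation}\label{weight}
p_{n,N}^j\,N^{-(j+b)/2}\,n^{-u/2}\,k^{-b-u}\prod_id_i!\,.
\end{equation}
We fix $j,b,u$ and $a$, for which there are at most $C^k$ choices.

\emph{Step 2: the cost of each entry.} Build the list one entry at a time, and let $d_i$ denote the current counts, so that $\sum_id_i\le mk$. Appending an edge $B$ multiplies $\prod_id_i!$ by $\prod_{i\in B}(d_i+1)$. Appending $\{i\}$ multiplies it by $(d_i+1)(d_i+2)$. The \emph{cost} of an entry is its factor in \eqref{weight}, summed over all the choices for that entry. The following bounds hold whatever the earlier entries are.
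\begin{itemize}
\item The edge $B_1$ costs $\binom nmp_{n,N}N^{-1/2}=\sqrt N$.
\item An edge $B_l$ with exactly $r\ge1$ points in $B_1\cup\dots\cup B_{l-1}$ can be chosen in at most $m(mk)^{r-1}n^{m-r}$ ways, because it meets $B_{a(l)}$. Each choice has factor at most $p_{n,N}N^{-1/2}k^r$. The cost is at most
\[
C\,\frac{k\sqrt N}n\Big(\frac{k^2}n\Big)^{r-1}\le C\,\frac{k\sqrt N}n .
\]
For $r\ge2$ it is also at most $Ck^3\sqrt N/n^2\le Ck^3/\sqrt N$.
\item A repeat costs at most $k^{-1}N^{-1/2}(2mk)^m\le Ck^{m-1}/\sqrt N$, since the numbers $d_i+1$ sum to at most $2mk$ over $B_1\cup\dots\cup B_j$.
\item A singleton costs at most $k^{-1}n^{-1/2}\cdot6(mk)^2\le Ck/\sqrt n$.
\end{itemize}
Thus each of the last $k-1$ entries costs at most $C\delta_k$. To reach $C^k\delta_k^{k-2}$, we have to cancel the cost $\sqrt N$ of the first entry while giving up only one factor $\delta_k$.

\emph{Step 3: cancelling the first entry.} Suppose that $b\ge1$, or that some $B_l$ has $r\ge2$. That entry has at most $k$ possible positions, and together with $B_1$ it costs at most $Ck^{m+1}$. This gives the required bound.

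Suppose next that $u\ge2$. Then $B_1$ and two singletons together cost at most $Ck^2\sqrt N/n\le Ck\delta_k$. There remain $k-3$ entries, and the bound follows again.

In the remaining case $b=0$, $u\le1$, and each $B_l$ with $l\ge2$ has exactly one point in the earlier edges. Call an edge a \emph{leaf} if at most one of its points lies in another entry of the list. If $u=0$, then $j=k\ge2$ and there are at least two leaves. Indeed, this holds for two edges, and each further edge is a leaf and destroys at most one earlier leaf. If $u=1$, there is at least one leaf. This is clear for $j=1$, and for $j\ge2$ the singleton destroys at most one leaf.

Before applying Lemma~\ref{lem:holder}, we may integrate out the $m-1$ unshared points of a leaf. This replaces $K$ by $K_1$, and the bound $L/\sqrt N$ by $L\sqrt n/N$. So the weight \eqref{weight} may be multiplied by $n/N$ if $u=0$, and by $\sqrt{n/N}$ if $u=1$. Combining this factor with the costs of $B_1$ and $B_2$ in the first case, and of $B_1$ and the singleton in the second, we get
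\[
\frac nN\cdot\sqrt N\cdot\frac{Ck\sqrt N}n=Ck\qquad\text{and}\qquad\sqrt{\frac nN}\cdot\sqrt N\cdot\frac{Ck}{\sqrt n}=Ck .
\]
The other $k-2$ entries cost at most $(C\delta_k)^{k-2}$.
\end{proof}

\section{Discussion}\label{sec:disc}

With $N\asymp n$ and plain normal critical values, the two-sided incomplete U-statistic test of \eqref{H} is second-order accurate, uniformly over the dimension, the constraint and the null covariance matrix. We mention two limitations of this result.

\subsection{Other Studentizers}
Our $\hat\sigma^2$ is a complete U-statistic. We have not analyzed the cheaper divide-and-conquer estimator of \citet{SDL}. Also, Theorem~\ref{thm:sharp} concerns $T$ only. A Studentizer built from the sampled kernel values would grow with a single large value, so it might widen the zone for $m\ge3$.

\subsection{Non-Gaussian data}
Unlike most of the works cited in the introduction, we rely on the Gaussian polynomial structure. Section~\ref{sec:cum} uses it only through hypercontractivity. The second-order remainder also uses the Ornstein-Uhlenbeck semigroup, and an extension to discrete data would have to account for lattice effects.

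\appendix

\section{Review on Gaussian polynomials}\label{app:gauss}

Let $\bG$ be a centered Gaussian vector. We use two standard facts, for which see \citet[Chapters 4 and 5]{Janson97}. The first is hypercontractivity: a polynomial $Q$ of degree at most $d$ satisfies
\begin{equation}\label{hyper}
\|Q(\bG)\|_q\le q^{d/2}\|Q(\bG)\|_2\qquad(q\ge1).
\end{equation}
The same holds for the Euclidean norm of a vector of such polynomials. For $q\ge2$, this follows from Minkowski's inequality in $L_{q/2}$ applied to the sum of their squares.

The second is Mehler's formula. Let $\bG'$ be an independent copy of $\bG$, and put $\bG^\vartheta=\vartheta\bG+\sqrt{1-\vartheta^2}\,\bG'$ for $0\le\vartheta\le1$. Let $\mathcal J_j$ be the orthogonal projection onto the $j$-th Wiener chaos. The chaoses of orders $0,\dots,d$ span the polynomials of degree at most $d$. For every square-integrable complex function $F$,
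\begin{equation}\label{mehler}
\bE\big[F(\bG)\overline{F(\bG^\vartheta)}\big]=\sum_{j\ge0}\vartheta^j\|\mathcal J_jF\|_2^2 .
\end{equation}
Since $1-\vartheta\le1-\vartheta^j\le j(1-\vartheta)$ for $j\ge1$, a real polynomial $Q$ of degree at most $d$ satisfies
\begin{equation}\label{ou}
2(1-\vartheta)\var[Q(\bG)]\le\|Q(\bG)-Q(\bG^\vartheta)\|_2^2\le2d(1-\vartheta)\var[Q(\bG)].
\end{equation}

\begin{lemma}[Hypercontractivity, one observation at a time]\label{lem:holder}
Let $\bG_1,\dots,\bG_n$ be independent centered Gaussian vectors, and let $Q_1,\dots,Q_k$ be polynomials in them. Suppose that $Q_l$ has degree at most $2d_{li}$ in $\bG_i$, where the $d_{li}$ are non-negative integers. With $d_i=\sum_ld_{li}$ and $0^0=1$,
\[
\bE\prod_{l=1}^k|Q_l|\le\prod_{i=1}^nd_i^{d_i}\prod_{l=1}^k\|Q_l\|_2 .
\]
\end{lemma}

\begin{proof}
We prove this for vector-valued polynomials, by induction on $n$. Let $\bE_1$ denote integration over $\bG_1$. At most $d_1$ of the factors depend on $\bG_1$. If $d_1\ge1$, H\"older's inequality and \eqref{hyper} with $q=d_1$ give
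\[
\bE_1\prod_l|Q_l|\le d_1^{d_1}\prod_l(\bE_1|Q_l|^2)^{1/2},
\]
and this is trivial if $d_1=0$. Expand $Q_l$ in orthonormal polynomials of $\bG_1$. Then $(\bE_1|Q_l|^2)^{1/2}$ is the Euclidean norm of the vector of coefficients. That vector is a polynomial in $\bG_2,\dots,\bG_n$ with the same degree bounds and the same $L_2$-norm as $Q_l$, so the induction hypothesis applies.
\end{proof}

\section{Additional material for Section~\ref{sec:why}}\label{app:why}

\begin{proof}[Proof of Lemma~\ref{lem:obstr}]
Put $\xi_i=\bX_i^2-1$. Then $\bE\xi_i=0$, $\bE\xi_i^2=2$ and $\bE\xi_i^3=8$. All moments of $\xi_i$ are non-negative, because all its cumulants are.

(i) Here $h(\bX_A)=\prod_{i\in A}\xi_i$, $\sigma_g=0$ and $\sigma_h^2=2^m$. The event $1\le\hat N\le2N$ has probability at least $1/2-e^{-1}$. Fix a value of $Z$ in this event and an edge $B$ with $Z_B=1$. Let $a=(2\sigma_hz\sqrt N)^{1/m}$. With probability at least $ce^{-ma}$, we have $\xi_i>a$ for all $i\in B$, and hence $h(\bX_B)>a^m$.

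Condition also on $\bX_B$. Then $Q=\sum_{A\ne B}Z_Ah(\bX_A)$ is a centered Gaussian polynomial of degree at most $2m$. By \eqref{hyper} and H\"older's inequality,
\[
c\|Q\|_2\le\tfrac12\bE|Q|=\bE[\max(Q,0)]\le\|Q\|_2\,P(Q\ge0)^{1/2}.
\]
Thus $Q\ge0$ with conditional probability at least a constant, which is also true if $Q$ vanishes. When all these events occur, $T>\sqrt Na^m/(2N\sigma_h)=z$.

(ii) Here
\[
h(\bX_A)=b\sum_{i\in A}\xi_i+\sum_{B\subset A,\ |B|\ge2}\ \prod_{i\in B}\xi_i,\qquad g(\bX_i)=b\xi_i .
\]
So $N^2\sigma^2/n\le CN$. Every term in the expansion of $\bE[(\sum_AZ_Ah(\bX_A))^3]$ is non-negative. The terms with three equal edges contribute $N\bE[h^3]\ge N$. Hence $\gamma\ge c/\sqrt N$, which suffices if $N\le n$.

Let $N>n$. There are at least $cn^{3m-2}$ triples $(A_1,A_2,A_3)$ in which $A_2$ and $A_3$ are disjoint and each meets $A_1$ in exactly one point. Each such triple contributes
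\[
p_{n,N}^3\,\bE[h(\bX_1,\dots,\bX_m)g(\bX_1)g(\bX_2)]=4b^2p_{n,N}^3 .
\]
Together they contribute at least $cN^2/n$. Therefore $\gamma\ge c\sqrt N/n\ge c\eps/2$.
\end{proof}

\section{Additional proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:conseq}, the consequences of the cumulant bound}
Part (i) is Theorem~\ref{thm:cum} with $k=2,3$. For the other parts we need two lemmas on characteristic functions. The first uses the truncated cumulant series familiar from \citet[Chapter 2]{SS}.

\begin{lemma}[Low frequencies]\label{lem:low}
Let $S$ be $L$-admissible with variance one, and let $\zeta\ge2$. Let $s$ be the largest even integer not exceeding $\zeta^2$, and put
\[
\Pi(w)=\sum_{k=3}^s\frac{\kappa_k(S)w^k}{k!},\qquad \mathcal E(w)=e^{\Pi(w)}-1-\frac{\kappa_3(S)w^3}6 .
\]
There is $\eta\in(0,1/3]$, depending only on $m$ and $L$, such that the following holds with $\tau=\eta\zeta$.
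\begin{enumerate}
\item For complex $|w|\le3\tau$, we have $|\Pi(w)|\le1$ and $|\mathcal E(w)|\le C\eps^2(|w|^4+|w|^6)$.
\item For real $|t|\le\tau$,
\[
\big|\bE e^{\ii t(S-\bE S)}-e^{-t^2/2+\Pi(\ii t)}\big|\le Ce^{-\zeta^2/2}|t|/\tau,
\qquad\text{and hence}\qquad|\bE e^{\ii tS}|\le Ce^{-t^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{rel}, Theorem~\ref{thm:cum} applies to all $2\le k\le s$. For these $k$, the definition of $\zeta$ gives
\[
\delta_k\le\frac{\zeta^{2m-2}}{\sqrt N}+\frac{\zeta^2\sqrt N}n\le\frac2\zeta .
\]
Therefore $|\kappa_k(S)|/k!\le C^k\eps^2\zeta^{4-k}$ for $4\le k\le s$. If $\eta$ is small and $|w|\le3\tau$, summing a geometric series gives $|\Pi(w)-\kappa_3(S)w^3/6|\le C\eps^2|w|^4$. Hence $|\Pi(w)|\le C\eps|w|^3\le C\eta^3\le1$, and (i) follows.

The Taylor coefficients of the entire function $\exp(w^2/2+\Pi(w))$ equal $\bE[(S-\bE S)^k]/k!$ for $k\le s$. By (i) and Cauchy's estimate, its $k$-th coefficient is at most $e^{\zeta^2/2+1}(3\tau)^{-k}$ in absolute value, for every $k$. Compare both functions in (ii) with their common Taylor polynomial of degree $s-1$. Since $s$ is even, the remainder of the characteristic function is at most $|t|^s\bE[(S-\bE S)^s]/s!$. So the two functions differ by at most $Ce^{\zeta^2/2}(|t|/(3\tau))^s$. As $s\ge\zeta^2-2$, this proves (ii).
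\end{proof}

\begin{lemma}[All frequencies]\label{lem:high}
Let $S$ be $L$-admissible with $\bE[\var(S\mid Z)]\ge1/2$, and let $\zeta\ge2$. Let $Q$ be, for each value of $Z$, a real polynomial of degree at most $d$ in $(\bG_1,\dots,\bG_n)$. Then for all real $t$,
\[
|\bE[Qe^{\ii tS}]|\le C2^{d/2}\|Q\|_2\big(e^{-t^2/8}+e^{-c\zeta^2}\big).
\]
\end{lemma}

\begin{proof}
For $0\le\vartheta<1$, form $S^\vartheta$ from $S$ by replacing each $\bG_i$ with $\bG_i^\vartheta$ and keeping $Z$. Put $D_\vartheta=S-S^\vartheta$ and $w_\vartheta=\|D_\vartheta\|_2$. The function $\vartheta\mapsto w_\vartheta$ is continuous and tends to zero as $\vartheta\to1$. The lower bound in \eqref{ou}, applied given $Z$, shows that $w_\vartheta^2\ge1-\vartheta$.

The centered variable $D_\vartheta$ has the form in Definition~\ref{def:adm}, with the i.i.d.\ Gaussian vectors $(\bG_i,\bG_i^\vartheta)$ as data. The roles of $K$, $K_1$ and $\lambda$ are played by
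\[
K(\bG_A)-K(\bG_A^\vartheta),\qquad K_1(\bG_i)-K_1(\bG_i^\vartheta),\qquad\lambda(\bG_i)-\lambda(\bG_i^\vartheta).
\]
By the upper bound in \eqref{ou}, their $L_2$-norms are at most $2\sqrt{m(1-\vartheta)}$ times the original ones. Thus $D_\vartheta/w_\vartheta$ has variance one and is $2\sqrt mL$-admissible, for every $\vartheta$. Let $\tau'$ be the radius given by Lemma~\ref{lem:low} for this admissibility constant.

For $t\ne0$, choose $\vartheta\in[1/2,1)$ such that $|t|w_\vartheta=\min(|t|/\sqrt2,\tau')$. Lemma~\ref{lem:low}(ii) gives
\[
|\bE e^{\ii tD_\vartheta}|\le C\big(e^{-t^2/4}+e^{-\tau'^2/2}\big).
\]
Given $Z$, apply \eqref{mehler} to $F=e^{\ii tS}$. Since $\vartheta\ge1/2$,
\[
|\bE[QF\mid Z]|^2\le\bE[Q^2\mid Z]\sum_{j\le d}\|\mathcal J_jF\|_2^2\le2^d\,\bE[Q^2\mid Z]\;\bE[e^{\ii tD_\vartheta}\mid Z],
\]
where the norms are taken given $Z$ and the last factor is non-negative. Taking square roots and using the Cauchy-Schwarz inequality over $Z$ completes the proof.
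\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conseq}(iii)]
For all real $x$,
\[
\mathbf 1(|x|\le u)\le C\Big(\frac{\sin(x/(2u))}{x/(2u)}\Big)^2=Cu\int_{-1/u}^{1/u}(1-u|t|)e^{\ii tx}\,dt .
\]
Put $x=S$, multiply by $Q$, take expectations and apply Lemma~\ref{lem:high}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conseq}(ii)]
Since $v^2\ge1/2$, the sum $S/v$ is $\sqrt2L$-admissible. Take $\tau$ and $\mathcal E$ from Lemma~\ref{lem:low} applied to $S/v$; we may assume $\tau\ge1$. Let $\bar S=(S-\bE S)/v$, with characteristic function $\varphi$ and third cumulant $\kappa$. As $v\le C$, Lemma~\ref{lem:high} with $Q=1$ gives $|\varphi(t)|\le Ce^{-c\zeta^2}$ for $|t|\ge\tau$.

The function $\Psi(x)=\barPhi(x)+\kappa(x^2-1)\phi(x)/6$ is the upper tail of a signed measure with Fourier transform $\psi(t)=e^{-t^2/2}(1+\kappa(\ii t)^3/6)$. Let $\xi$ be an independent standard normal variable, and let $\omega=e^{-\zeta^2}$. By Fourier inversion,
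\[
P(\bar S+\omega\xi>x)-\Psi(x)=\frac1{2\pi}\int_\bR e^{-\ii tx}\,\frac{\varphi(t)e^{-\omega^2t^2/2}-\psi(t)}{\ii t}\,dt .
\]
The range $|t|>\tau$ contributes $O(e^{-c\zeta^2})$, because $\int_\tau^\infty e^{-\omega^2t^2/2}\,dt/t\le C+\zeta^2$. On $|t|\le\tau$, Lemma~\ref{lem:low}(ii) shows that the numerator is
\[
e^{-t^2/2}\mathcal E(\ii t)+O\big(\omega^2t^2+e^{-\zeta^2/2}|t|/\tau\big).
\]
So, uniformly in $x\in\bR$,
\begin{equation}\label{inv}
P(\bar S+\omega\xi>x)=\Psi(x)+\mathcal R(x)+O(e^{-c\zeta^2}),
\end{equation}
where
\[
\mathcal R(x)=\frac1{2\pi\ii}\int_{-\ii\tau}^{\ii\tau}e^{w^2/2-wx}\frac{\mathcal E(w)}w\,dw .
\]
By Lemma~\ref{lem:low}(i), the derivative of $\Psi+\mathcal R$ is bounded by $C$. Also $P(|\omega\xi|>\sqrt\omega)\le\omega$. Applying \eqref{inv} at $x\pm\sqrt\omega$ shows that it remains true with $P(\bar S>x)$ on the left.

Now let $|x|\le\tau/2$. The integrand in $\mathcal R(x)$ is entire, so we may move the path to the other three sides of the rectangle with corners $\pm\ii\tau$ and $x\pm\ii\tau$. This rectangle lies in $|w|\le3\tau$. Note that $w^2/2-wx=(w-x)^2/2-x^2/2$. The vertical side contributes at most
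\[
C\eps^2\phi(x)\int_\bR e^{-t^2/2}(1+|x|+|t|)^5\,dt\le C\eps^2(1+|x|)^5\phi(x).
\]
The horizontal sides contribute at most $C\eps^2\phi(x)\tau^6e^{-3\tau^2/8}\le C\eps^2\phi(x)$. Finally, \eqref{absorb} absorbs the term $O(e^{-c\zeta^2})$ when $|x|/\zeta$ is small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stud}, the linearization of the Studentizer}
The ratio $\hat\sigma^2/\sigma^2$ is a complete U-statistic of degree $2m-1$ with mean one. Its kernel $\Upsilon$ is the symmetrization of
\[
\sigma^{-2}\Big\{m^2h(\bx_1,\dots,\bx_m)h(\bx_1,\bx_{m+1},\dots,\bx_{2m-1})+\frac nNh(\bx_1,\dots,\bx_m)^2\Big\}.
\]
It has degree at most four in each argument, and at most $4m$ in total. The conditional expectation of the first product of kernels is $g(\bX_1)^2$ given the shared argument. Given an unshared argument, say $\bX_2$, it is $\bE[h(\bX_1,\dots,\bX_m)g(\bX_1)\mid\bX_2]$. By \eqref{hyper}, both have $L_2$-norm at most $C\sigma_g\sigma_h$. Hence
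\begin{align*}
\|\bE[\Upsilon\mid\bX_1]\|_2&\le C(\sigma_g\sigma_h/\sigma^2+1)\le C(\sqrt{N/n}+1)\le C\sqrt n\,\eps,\\
\|\Upsilon\|_2&\le C(\sigma_h^2/\sigma^2+1)\le C(N/n+1)\le Cn\eps^2 .
\end{align*}
The Hoeffding decomposition reads
\[
\frac{\hat\sigma^2}{\sigma^2}-1=\sum_{r=1}^{2m-1}U^{(r)},\qquad U^{(r)}=\binom nr^{-1}\sum_{A\in I_{n,r}}\Upsilon_r(\bX_A).
\]
Each $\Upsilon_r$ is centered in every argument and obeys the same degree bounds as $\Upsilon$. Moreover, $\|\Upsilon_1\|_2\le C\sqrt n\,\eps$ and $\|\Upsilon_r\|_2\le Cn\eps^2$. Take $\ell=\Upsilon_1/(2n)$ and $\Gamma=\sum_{r\ge2}U^{(r)}$. It remains to show that, for even $q\le2n^{1/3}$,
\begin{equation}\label{Ur}
\|U^{(r)}\|_q\le C(q/n)^{r/2}\|\Upsilon_r\|_2 .
\end{equation}

Expand the $q$-th moment, and put $D=rq$. A term vanishes unless each index that appears in it appears at least twice. Suppose that $v$ indices appear, with multiplicities $b_1,\dots,b_v$. Lemma~\ref{lem:holder} with $d_i=2b_i$ gives
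\[
\bE\Big[\Big(\sum_A\Upsilon_r(\bX_A)\Big)^q\Big]\le\|\Upsilon_r\|_2^q\sum_{v\le D/2}\binom nv\sum_{\substack{b_1+\dots+b_v=D\\b_i\ge2}}D!\prod_{i=1}^v\frac{(2b_i)^{2b_i}}{b_i!}.
\]
We have $(2b)^{2b}/b!\le C^bD^{b-2}$ for $2\le b\le D$, and $\binom nv\le e^D(n/D)^v$. The inner sum has at most $2^D$ terms. So the double sum is at most
\[
C^DD^{2D}\sum_{v\le D/2}(n/D^3)^v\le C^D(nD)^{D/2},
\]
where we used $n/D^3\ge(2r)^{-3}$. This proves \eqref{Ur}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}, the sharpness statements}\label{app:sharp}
(i) For $z\ge CN^{1/(4m-2)}$ with $C$ large, Lemma~\ref{lem:obstr}(i) gives $P(T>z)\ge ce^{-z^2/4}$, while $\barPhi(z)\le e^{-z^2/2}$. In the second example, Lemma~\ref{lem:obstr}(ii) and Theorem~\ref{thm:main}(i) give
\[
P(T>z)-\barPhi(z)\ge\eps z^2\phi(z)(c_1-C\eps z^3)\qquad(2\le z\le c\zeta).
\]
Since $\eps z^3\le2c^3$ and $\phi(z)\ge z\barPhi(z)$, the claim follows if $c$ is small enough.

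(ii) Convergence for $z_n/\zeta\to0$ follows from Corollary~\ref{cor:main}(i) and \eqref{rel}. Let $z_n/\zeta\to\infty$. Along a subsequence, either $\zeta=N^{1/(4m-2)}$ or $\zeta=(n^2/N)^{1/6}$. In the first case, the ratio in the first example of (i) diverges at $z=C\zeta$. In the second case $\eps\zeta^3\ge1$, so the ratio in the second example stays away from one at $z=c\zeta$.

(iii) The kernel is centered in each argument. So $\sigma_g=0$, the variables $h(\bX_A)$ are orthogonal, and $\bE[T^2\mid Z]=N/\hat N$ when $\hat N>0$. Let $y=\hat N/N-1$. For $y>-1$ we have $1/(1+y)\ge1-y+y^2-y^3$, and the right side equals $4$ at $y=-1$. Hence, for large $n$,
\[
\bE[T^2]\ge1+\frac{1-p_{n,N}}N-\frac1{N^2}-4e^{-N}\ge1+\frac1{4N}.
\]
By \eqref{hyper} applied given $Z$, and by Bernstein's inequality,
\[
\bE[T^4]\le C\{4+N^2P(\hat N<N/2)\}\le C .
\]
Let $\Delta$ be the supremum in (iii), and fix $z_0>0$. Theorem~\ref{thm:main}(i) and $\eps^2\le4m/n$ give
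\begin{align*}
\frac1{4mn}&\le\int_0^\infty2z\{P(|T|>z)-2\barPhi(z)\}\,dz\\
&\le z_0^2\Delta+\frac Cn\int_{z_0}^\infty(1+z)^6\phi(z)\,dz+\bE\big[T^2\,\mathbf 1(|T|>c\zeta)\big].
\end{align*}
By the Cauchy-Schwarz inequality and Corollary~\ref{cor:main}(i), the last term is at most $C\barPhi(c\zeta)^{1/2}=o(1/n)$. Choosing first $z_0$ and then $n$ large, in terms of $m$ only, gives $\Delta\ge c/n$. \qed

\end{document}
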